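# Stochastic gradient descent on fixed-rank matrices: the exact range of admissible kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive semi-definite matrix $V$ of rank $r$ can be identified from measurements $x^TVx$ by stochastic gradient descent on a square-root factor. When the components of $x$ are independent, identically distributed and standardized, the averaged cost depends on their law only through the kurtosis $\kappa$, and $V$ is identifiable as soon as $\kappa>1$. We determine when the descent actually finds $V$. The cost has no spurious second-order critical point, for every dimension and every $V$, if and only if
$$1-r+\sqrt{r(r+2)}\;<\;\kappa\;<\;\tfrac12\Big(7-r+\sqrt{(r+3)(r+11)}\Big).$$
Inside this interval, the algorithm with suitable gains converges almost surely to $V$ from almost every initial point. Outside its closure, it can converge to a wrong matrix. For example, Laplace inputs are safe at every rank, exponential inputs at none, and uniform inputs at rank one only.

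## 1 Introduction

In linear regression, the mean square cost depends on the inputs only through their covariance. A least mean squares filter may therefore be excited with any white noise, and the shape of the input distribution has no bearing on its limit. Quadratic models behave differently. Consider the recovery of a vector $v$ from the numbers $(v^Tx)^2$. If the components of $x$ are random signs, all coordinate vectors $v$ produce the same data. If the components are very sparse, most nonzero measurements reveal a single $v_i^2$, and a wrong sign in $v$ is barely penalized. Difficulties can thus be expected both for very small and for very large fourth moments.

The matrix version of this problem is one of the applications in Bonnabel's paper on Riemannian stochastic gradient descent [1, Section 4.3], which analyzes an algorithm of [2]. The gradient is shown there to tend to zero for independent, identically distributed components of any kurtosis $\kappa>1$. In the low-rank case the possible limits are described only for the Gaussian value $\kappa=3$, and convergence to the true matrix is supported by simulations. This leaves a natural question: *for which input distributions does the algorithm identify the matrix?*

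Much has since been learned about Gaussian inputs, for phase retrieval [3] and for networks with quadratic activation [4]. For other inputs, convex programs are known to succeed under weak assumptions [5, 6]. The available results on the factored cost give local convexity near the solution [7], optimality of full-rank critical points [8], or sufficient conditions for the absence of spurious minima, obtained for sub-Gaussian inputs by enlarging the factor [9]. The restricted isometry theory [10, 11, 12] is sharp over the class of all measurement operators, but for the present one it gives at best $r=1$ and $7/3\le\kappa<5$. To our knowledge, the exact range was not known for any rank. We find it for every rank.

Section 2 introduces the cost, the algorithm and the two thresholds. Section 3 contains three theorems. The first excludes spurious minima between the thresholds, the second constructs such minima beyond them, and the third transfers both facts to the stochastic algorithm. Section 4 applies the results to common distributions and to finite samples. Appendix A gives the comparison with restricted isometry, and Appendix B states the standard tools that are used.

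## 2 Identification from quadratic measurements

### 2.1 The cost and the algorithm

Let $V$ be an $n\times n$ positive semi-definite matrix of rank at most $r\le n$. One observes independent copies $z_t=(x_t,y_t)$ of
$$z=(x,y),\qquad y=x^TVx+\zeta .$$
The components of $x$ are independent and identically distributed, with mean $0$, variance $1$ and fourth moment $\kappa\in(1,\infty)$. The noise $\zeta$ is centered, square integrable and independent of $x$.

The estimate is $W=GG^T$ with $G\in\mathbb R^{n\times r}$. Factors of rank $r$, modulo $G\mapsto GO$ with $O$ orthogonal, form the manifold $S_+(r,n)$ of positive semi-definite matrices of rank $r$. The algorithm of [1] is
$$G_{t+1}=G_t-\frac{\gamma_t}{f(G_t)}H(z_t,G_t),\qquad H(z,G)=(\|G^Tx\|^2-y)\,xx^TG, \tag{1}$$
with $f(G)=\max(1,\|G\|^6/R^6)$. The constant $R$, which equals $1$ in [1], fixes the units. Matrices carry the Frobenius norm and scalar product.

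Throughout the paper we write
$$c=\frac{\kappa-3}{2},\qquad d=1+c=\frac{\kappa-1}{2}>0 .$$
For symmetric $M$, let $\mathcal D(M)$ be its diagonal part, and put
$$U(M)=M+c\,\mathcal D(M)+\tfrac12\operatorname{Tr}(M)I,$$
$$q(M)=\langle U(M),M\rangle=\|M\|^2+c\|\mathcal D(M)\|^2+\tfrac12(\operatorname{Tr}M)^2 .$$
Expanding the fourth moments, as in [1, Lemma 1], gives $\mathbb E[(x^TMx)xx^T]=2U(M)$. The form $q$ is positive definite, since $q(M)\ge\min(1,d)\|M\|^2$. We have $\mathbb E_zH(z,G)=\nabla C(G)$ for the cost
$$C(G)=\tfrac14\,\mathbb E\big(x^T(GG^T-V)x\big)^2=\tfrac12\,q(GG^T-V).$$

Let $N=U(V-GG^T)$. Then
$$\nabla C(G)=-2NG,\qquad \nabla^2C(G)[\Delta,\Delta]=q(G\Delta^T+\Delta G^T)-2\operatorname{Tr}(\Delta^TN\Delta). \tag{2}$$
A *second-order critical point* has zero gradient and positive semi-definite Hessian. It is *spurious* if $GG^T\ne V$. A local minimum of rank $r$ is *nondegenerate* if its Hessian vanishes only in the directions $G\Omega$ with $\Omega$ skew-symmetric, so that the Hessian on $S_+(r,n)$ is positive definite.

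### 2.2 Limits of identifiability: a motivating example

Take components uniform on $[-\sqrt3,\sqrt3]$, so that $\kappa=9/5$. Let $n=4$, $r=2$, and
$$V=\operatorname{diag}(0,0,\tfrac75,\tfrac75),\qquad G=\begin{pmatrix}I_2\\0\end{pmatrix}.$$
Then $N=\operatorname{diag}(0,0,\frac{24}{25},\frac{24}{25})$, so $G$ is critical. If $\Delta_1,\Delta_2$ are the upper and lower blocks of $\Delta$, the Hessian (2) equals
$$q(\Delta_1+\Delta_1^T)+\tfrac{2}{25}\|\Delta_2\|^2 .$$
Thus $G$ is a nondegenerate local minimum, although its range is orthogonal to that of $V$. The trap belongs to the averaged cost, so more data do not remove it.

### 2.3 The two thresholds

Define
$$\kappa_r^-=1-r+\sqrt{r(r+2)},\qquad \kappa_r^+=\tfrac12\Big(7-r+\sqrt{(r+3)(r+11)}\Big).$$
Solving two quadratic equations shows that
$$\kappa>\kappa_r^-\iff 2d+\frac{2d^2}{r}>1, \tag{3}$$
and, when $\kappa\ge3$,
$$\kappa<\kappa_r^+\iff 2c^2+(r-1)c-2r-4<0\iff c<(2-c)(r+2d). \tag{4}$$
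Both thresholds increase with the rank.

| $r$ | $1$ | $2$ | $3$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_r^-$ | $\sqrt3\approx1.732$ | $1.828$ | $1.873$ | $1.954$ | $2$ |
| $\kappa_r^+$ | $3+2\sqrt3\approx6.464$ | $6.531$ | $6.583$ | $6.761$ | $7$ |

## 3 Convergence results

Subsection 3.1 contains the main result. Its proof uses different arguments on the two sides of the Gaussian value. Subsection 3.2 shows that neither threshold can be improved. Subsection 3.3 deals with the algorithm (1).

### 3.1 Absence of spurious minima

**Theorem 1.** *Suppose $\kappa_r^-<\kappa<\kappa_r^+$. For every $n\ge r$ and every positive semi-definite $V$ of rank at most $r$, each second-order critical point $G\in\mathbb R^{n\times r}$ of $C$ satisfies $GG^T=V$.*

*Proof.* Suppose that $G$ is spurious, and let $W=GG^T$. We begin with two familiar steps: excluding rank-deficient factors [13], and testing the Hessian in rank-one directions [10, 11].

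As $NG=0$, we have $\langle N,V\rangle=\langle N,V-W\rangle=q(V-W)>0$. So $N$ has an eigenvector $u$ with positive eigenvalue. If $Ga=0$ with $a\neq0$, the direction $\Delta=ua^T$ makes (2) negative. Hence $G$ has rank $r$, and $r<n$ because $N\ne0$. Since $NW=0$, there is an orthonormal basis $p_1,\dots,p_r,u_1,\dots,u_{n-r}$ with
$$W=\sum_l\lambda_lp_lp_l^T,\quad 0<\lambda_1\le\dots\le\lambda_r,\qquad N=\sum_k\nu_ku_ku_k^T,\quad \nu_1\ge\dots\ge\nu_{n-r},$$
and $\nu_1>0$. Take $\Delta=u_ka^T$ in (2), where $a$ is the unit vector with $Ga=\sqrt{\lambda_l}\,p_l$. This gives
$$\nu_k\le\lambda_l(1+2c\rho_{kl}),\qquad \rho_{kl}=\sum_i u_{k,i}^2\,p_{l,i}^2 . \tag{5}$$

Next we invert $U$. Put $\beta=\operatorname{Tr}(V-W)/(2d)$. The diagonal part of $N=U(V-W)$ is $\mathcal D(N)=d\,\mathcal D(V-W)+d\beta I$. It follows that
$$V=W+N+B,\qquad B=-\frac cd\,\mathcal D(N)-\beta I,\qquad \operatorname{Tr}N=d(n+2d)\beta . \tag{6}$$

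**First case: $3<\kappa<\kappa_r^+$.** By (4), we have $0<c<2$ and $c/(2-c)<r+2d$.

*Step 1: using the rank of $V$.* Let $\theta=c/d$ and
$$F=W+(1-\theta/2)N-\beta I .$$
By (6), $F-V=\frac\theta2(2\mathcal D(N)-N)$. The matrices $2\mathcal D(N)-N$ and $N$ have the same entries up to sign. Hence
$$\|F-V\|^2=\sum_kh_k^2,\qquad h_k=\theta\nu_k/2 .$$

The eigenvalues of $F$ are the numbers $\lambda_l-\beta$ and $\tilde\nu_k=(1-\theta/2)\nu_k-\beta$. For some $K$ with $0\le K\le\min(r,n-r)$, the $n-r$ smallest are
$$\lambda_1-\beta,\ \dots,\ \lambda_K-\beta,\ \tilde\nu_{K+1},\ \dots,\ \tilde\nu_{n-r}.$$
For $k\le K$ we have $\tilde\nu_k\ge\lambda_k-\beta$, and so $\nu_k>0$. The $n-r$ smallest eigenvalues of $V$ vanish. The Hoffman–Wielandt inequality therefore yields
$$\sum_{k\le K}\big[(\lambda_k-\beta)^2-h_k^2\big]+\sum_{k>K}\big[\tilde\nu_k^2-h_k^2\big]\le0 .$$

Put $\sigma_k=\nu_k/d-\beta$. Direct computation and (6) give
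$$\tilde\nu_k^2-h_k^2=d\sigma_k^2+c\beta\sigma_k,\qquad c\sigma_k=2h_k-c\beta,\qquad \sum_{k=1}^{n-r}\sigma_k=(r+2d)\beta .$$
Consequently,
$$\sum_{k\le K}\big[d\beta^2-2(\lambda_k+h_k)\beta+\lambda_k^2-h_k^2\big]+c(r+2d)\beta^2+d\sum_{k>K}\sigma_k^2\le0 . \tag{7}$$

*Step 2: reduction to ratios of eigenvalues.* For $k,l\le K$, let $\chi_{kl}=\nu_k/\lambda_l$. These ratios are positive and nonincreasing in each index. For each $i$, the squares of the $i$-th components of an orthonormal family sum to at most $1$. Thus
$$\rho_{kl}\le\tfrac14\sum_i(u_{k,i}^2+p_{l,i}^2)^2\le\tfrac12 ,$$
and (5) gives $\chi_{kl}\le d$. In particular, $0<h_k\le c\lambda_k/2<\lambda_k$ for $k\le K$.

If $\beta=0$, then (7) forces $K=0$ and $N=0$, which is impossible. So $\beta\ne0$. By completing a square, the $k$-th bracket in (7) is at least
$$\Big(d-\frac{\lambda_k+h_k}{\lambda_k-h_k}\Big)\beta^2=-c\beta^2\varphi(\chi_{kk}),\qquad \varphi(\chi)=\frac{(d+1)\chi-2d}{2d-c\chi}.$$
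We conclude that
$$\sum_{k\le K}\varphi(\chi_{kk})\ge r+2d . \tag{8}$$
The function $\varphi$ is strictly increasing on $[0,2d/c)$, and at four points of this interval it takes the values
$$\varphi\Big(\frac{2d}{d+1}\Big)=0,\qquad \varphi(2)=1,\qquad \varphi\Big(\frac{2(d+1)}{d}\Big)=2d+1,\qquad \varphi(d)=\frac c{2-c}.$$
As $\varphi(d)<r+2d$, the sum (8) needs at least two positive terms. Hence $K\ge2$ and $\chi_{22}>2d/(d+1)$.

*Step 3: two large ratios cannot coexist.* Let $s_i=u_{1,i}^2+u_{2,i}^2+p_{1,i}^2+p_{2,i}^2$. Then $s_i\le1$ and $\sum_is_i=4$, so
$$\sum_{k,l\le2}\rho_{kl}\le\tfrac14\sum_is_i^2\le1 .$$
Summing (5) gives $4\chi_{22}\le4+2c<8$. All terms of (8) after the first are therefore less than $1$. Since $K\le r$, the first exceeds $2d+1$, which means
$$\chi_{11}>\frac{2(d+1)}d .$$
It follows that $\chi_{12}\chi_{21}=\chi_{11}\chi_{22}>4$, and so $\chi_{12}+\chi_{21}>4$. By (5), together with $c<2$ and $d<3$,
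$$4\rho_{11}+\rho_{12}+\rho_{21}>\frac{3+4/d}{c}>2 .$$
On the other hand, for each $i$,
$$4u_{1,i}^2p_{1,i}^2+u_{1,i}^2p_{2,i}^2+u_{2,i}^2p_{1,i}^2\le(u_{1,i}^2+p_{1,i}^2)\,s_i\le u_{1,i}^2+p_{1,i}^2 .$$
Summing over $i$ gives $4\rho_{11}+\rho_{12}+\rho_{21}\le2$, a contradiction.

**Second case: $\kappa_r^-<\kappa\le3$.** Put $\alpha=-c/d\ge0$, so that $d=1/(1+\alpha)$. Condition (3) takes the equivalent forms
$$r\alpha<r+2d,\qquad r(\alpha^2-1)<2 . \tag{9}$$
In particular, $\alpha<\sqrt3$ and $d>0.36$. The diagonal matrix $B$ has entries $B_j=\alpha N_{jj}-\beta$. Since $V\succeq0$, equation (6) implies
$$v^T(N+B)v\ge0\qquad\text{for all }v\in\ker W. \tag{10}$$

*Step 1: a trace inequality.* By (5), $\nu_1\le\lambda_1$. So the $r$ largest eigenvalues of $W+N$ are the $\lambda_l$. Let $J$ index the $r$ largest $B_j$, and let $\Pi$ be an orthogonal projector of rank $r$ with $\Pi V=V$. Ky Fan's inequality gives
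$$\operatorname{Tr}V=\langle\Pi,W+N\rangle+\langle\Pi,B\rangle\le\operatorname{Tr}W+\sum_{j\in J}B_j ,$$
that is,
$$(r+2d)\beta\le\alpha\sum_{j\in J}N_{jj}. \tag{11}$$

The span of $p_1,\dots,p_r,u_1$ contains a unit vector $v$ with $Vv=0$. As $v^T(W+N)v\ge\nu_1$, we get $\min_jB_j\le-\nu_1<0$. After multiplying $V$ and $W$ by a common positive number, we may assume
$$\min_jB_j=-1,\qquad N\preceq I .$$
Now (9) and (11) show that $\beta<1$. This also excludes $\alpha=0$, for which $B=-\beta I$. Write
$$\eta=1-\beta>0,\qquad \varepsilon=\alpha-1,\qquad \omega=r\eta .$$
Then $B_j\le\varepsilon+\eta$ for all $j$. An index $i$ with $B_i=-1$ satisfies $N_{ii}=-\eta/\alpha$.

*Step 2: $\omega$ is small.* Let $v$ be the orthogonal projection of the coordinate vector $e_i$ onto $\ker W$, and let $s=\|v\|^2\in[0,1]$. Then $v_i=s$ and $v^TNv=N_{ii}$. By (10),
$$\eta/\alpha\le v^TBv\le-s^2+(s-s^2)(\varepsilon+\eta).$$
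Hence $\varepsilon+\eta>0$. Maximizing over $s$ gives $4\eta(\alpha+\eta)\le\alpha(\varepsilon+\eta)^2$. Since $\alpha<4$, this implies
$$\eta\,(4-2\varepsilon)\le\varepsilon^2 .$$
If $-1<\varepsilon\le0$, this contradicts $\eta>|\varepsilon|$. So $\varepsilon>0$, and (9) reads $r<2/(\varepsilon(2+\varepsilon))$. Therefore $\omega<\varepsilon/(4-\varepsilon^2)$. As $\varepsilon<\sqrt{1+2/r}-1$, we obtain
$$\omega<0.22\ \text{ if }r=1,\qquad \omega<0.11\ \text{ if }r\ge2 . \tag{12}$$
In particular $\beta>0$, and (9) and (11) give $\sum_{j\in J}N_{jj}\ge r\beta$. The positive semi-definite matrix $T=I-N$ thus satisfies
$$\sum_{j\in J}T_{jj}\le\omega . \tag{13}$$

*Step 3: $B$ is negative outside $J$.* Let $j\notin J$. There is a unit vector $v$ supported on $J\cup\{j\}$ with $Vv=0$. By (6) and the choice of $J$, we have $v^TNv\le-v^TBv\le-B_j$. Bounding $v^TTv$ by the trace of the corresponding principal submatrix gives
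$$1+B_j\le v^TTv\le\omega+1-N_{jj}.$$
Substitute $N_{jj}=(B_j+\beta)/\alpha$ and use $\eta\le\omega$. This yields
$$B_j\le d(\alpha\omega+\eta-1)\le\omega-d<0\qquad(j\notin J).$$

*Step 4: conclusion.* The smallest eigenvalue of $N$ is at most $N_{ii}=-\eta/\alpha<0$. Let $u$ be a corresponding unit eigenvector. It lies in $\ker W$, and $T\succeq uu^T$. So (13) gives $\sum_{j\in J}u_j^2\le\omega$. By (10) and Step 3,
$$\frac\eta\alpha\le u^TBu\le\omega(\varepsilon+\omega)+(1-\omega)(\omega-d)=\alpha\omega-(1-\omega)d .$$
If $r\ge2$, the right side is negative by (12), which is absurd. If $r=1$, then $\eta=\omega$ and the inequality becomes
$$(1-\omega)d\le\omega(\alpha-1/\alpha).$$
The left side exceeds $0.78\times0.36>0.28$. The right side is less than $0.22\times2/\sqrt3<0.26$. This contradiction completes the proof. ∎

### 3.2 Sharpness of the thresholds

Spurious points built from directions orthogonal to the solution are known from the restricted isometry literature [10, 11], where the measurement operator is designed for the purpose. Here the operator is prescribed and only $V$ can be chosen.

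**Theorem 2.** *Suppose that $1<\kappa\le\kappa_r^-$ and $n\ge2r$, or that $\kappa\ge\kappa_r^+$ and $n\ge r+1$. Then, for some $V\in S_+(r,n)$, the cost has a spurious second-order critical point of rank $r$. If $\kappa\ne\kappa_r^\pm$, this point is a nondegenerate local minimum, and such a minimum exists for all $V$ in a nonempty open subset of $S_+(r,n)$.*

*Proof.* **Small kurtosis.** Let $\mu=1+2d/r$, and take
$$G=\begin{pmatrix}I_r\\0\end{pmatrix},\qquad V=\operatorname{diag}(0_r,\ \mu I_r,\ 0_{n-2r}).$$
Then $\operatorname{Tr}(V-GG^T)=2d$ and $N=\operatorname{diag}(0_r,\ d(\mu+1)I_r,\ dI_{n-2r})$. So $G$ is critical. Let $\Delta_1$ consist of the first $r$ rows of $\Delta$, and $\Delta_2$ of the others. By (2),
$$\nabla^2C(G)[\Delta,\Delta]\ge q(\Delta_1+\Delta_1^T)+2\Big(1-2d-\frac{2d^2}r\Big)\|\Delta_2\|^2 .$$
By (3), the last coefficient is nonnegative, and it is positive if $\kappa<\kappa_r^-$. In that case the Hessian vanishes only if $\Delta_2=0$ and $\Delta_1$ is skew-symmetric.

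**Large kurtosis.** Put $p=(e_1-e_2)/\sqrt2$ and $u=(e_1+e_2)/\sqrt2$, and set
$$\beta=\frac{2}{2d^2+c(r-1)},\qquad \mu=1+(2d+r-1)\beta .$$
One checks that
$$\frac c2(\mu-1)+d\beta=1,\qquad c-\mu=\frac{d\beta}2\big(2c^2+(r-1)c-2r-4\big).$$
Thus $d\beta<1$. By (4) we also have $\mu\le c$, with strict inequality if $\kappa>\kappa_r^+$. Choose $\Lambda>\mu+1$, and take
$$G=\big(p,\ \sqrt\Lambda\,e_3,\ \dots,\ \sqrt\Lambda\,e_{r+1}\big),\qquad V=\mu uu^T+(\Lambda-\beta)\sum_{i=3}^{r+1}e_ie_i^T .$$
Then $\operatorname{Tr}(V-GG^T)=2d\beta$, and
$$N=(\mu+1)uu^T+d\beta\sum_{i>r+1}e_ie_i^T .$$
So $G$ is critical.

Let $P$ be the orthogonal projector onto the range of $G$, and let $P^\perp=I-P$. Let $\delta_1,\dots,\delta_r$ be the columns of $\Delta$, and put $M=G\Delta^T+\Delta G^T$. We have
$$\|M\|^2=\|PMP\|^2+2\|P^\perp\delta_1\|^2+2\Lambda\sum_{l\ge2}\|P^\perp\delta_l\|^2,$$
$$\|\mathcal D(M)\|^2\ge\tfrac12(M_{11}-M_{22})^2=2(u^TMp)^2=2(u^T\delta_1)^2 .$$
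Half the Hessian (2) is therefore at least
$$\tfrac12\|PMP\|^2+(c-\mu)(u^T\delta_1)^2+(1-d\beta)\sum_{i>r+1}\delta_{1,i}^2+(\Lambda-\mu-1)\sum_{l\ge2}\|P^\perp\delta_l\|^2 .$$
This is nonnegative. If $\mu<c$, it vanishes only when $P^\perp\Delta=0$ and $M=0$, that is, when $\Delta=G\Omega$ with $\Omega$ skew-symmetric.

In both cases, a nondegenerate minimum on $S_+(r,n)$ persists under small changes of $V$, by the implicit function theorem. ∎

The two traps correspond to the two difficulties mentioned in the introduction. For small kurtosis the estimate occupies the wrong coordinates. For large kurtosis it occupies the right coordinates with one wrong sign.

### 3.3 Convergence of the stochastic algorithm

Consider the following assumptions.

1. The components of $x$ have a finite eighth moment.
2. The constant $R$ in (1) satisfies $R^4>\mathbb E\,y^2$.
3. The gains are positive and deterministic, $\sum\gamma_t=\infty$, and $\gamma_t=O(t^{-a})$ for some $a\in(2/3,1)$.

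The last assumption includes $\gamma_t=1/(t+1)$.

**Theorem 3.** *Under Assumptions 1–3, for every $\kappa>1$ and every $G_0$, the sequence (1) converges a.s. to a critical point of $C$. Moreover:*

*(i) If $\kappa_r^-<\kappa<\kappa_r^+$, then for every $V$ of rank at most $r$ and Lebesgue-almost every $G_0$, we have $G_tG_t^T\to V$ a.s.*

*(ii) If $\kappa\notin[\kappa_r^-,\kappa_r^+]$, let $V$ and the spurious minimum $G_*$ be given by Theorem 2. The probability that $G_tG_t^T\to G_*G_*^T\neq V$ is arbitrarily close to one when $\|G_0-G_*\|$ and $\sum\gamma_t^2$ are small enough.*

The update (1) cannot increase the rank, so the noise does not push the iterate out of the set of rank-deficient factors. Theorems on saddle avoidance that require excitation in all directions are therefore not applicable. We use instead the generic initialization argument of [16], applied to each realization of the data; see [17] for a general pathwise theory. The use of the Łojasiewicz inequality to obtain a single limit follows [14, 15].

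*Proof.* The letters $A,A'$ denote positive constants that may change from line to line. In Steps 2 and 3 they may depend on the trajectory.

*Step 1: boundedness.* Since $q$ is positive definite, $1+C(G)$ is comparable to $1+\|G\|^4$. So $L=\sqrt{1+C}$ is coercive and has bounded Hessian. Also, $\mathbb E_z\|H(z,G)\|^2/f(G)^2$ is bounded. With $\mathcal F_t=\sigma(z_0,\dots,z_{t-1})$, Taylor's formula gives
$$\mathbb E[L(G_{t+1})\mid\mathcal F_t]\le L(G_t)+A\gamma_t^2 . \tag{14}$$
Thus $L(G_t)+A\sum_{s\ge t}\gamma_s^2$ is a nonnegative supermartingale. Almost surely, $C(G_t)$ has a limit $C_\infty$ and $G_t$ is bounded.

At a critical point, $\langle U(V-W),W\rangle=0$, and so $q(W)\le q(V)$. Hence
$$\|G\|^4=(\mathbb E\,x^TWx)^2\le2q(W)\le2q(V)\le\mathbb E\,y^2<R^4 .$$
It follows that $f=1$ near the critical set.

*Step 2: comparison with the flow.* Let $\xi_t$ be the vector of coefficients of the polynomial map $H(z_t,\cdot)-\nabla C$. The $\xi_t$ are independent, identically distributed, centered and square integrable. Put $t_0=0$, and let $t_{j+1}$ be the first index with $\sum_{t_j\le t<t_{j+1}}\gamma_t\ge1$. These sums tend to $1$. Define
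$$\epsilon_j=\max_{t_j\le t<t_{j+1}}\Big(\gamma_t+\Big\|\sum_{s=t_j}^t\gamma_s\xi_s\Big\|\Big).$$
By Doob's inequality, $\mathbb E\epsilon_j^2=O\big(\sum_{t_j\le t<t_{j+1}}\gamma_t^2\big)$. In the $j$-th window we have $j=O(t^{1-a})$. As $a>2/3$, there is $\delta>0$ with $2a-(1-a)(1+\delta)>1$. Furthermore, the series $\sum\gamma_t(\|\xi_t\|-\mathbb E\|\xi_t\|)$ converges a.s. Hence, almost surely,
$$\sum_jj^{1+\delta}\epsilon_j^2<\infty,\qquad \sup_j\sum_{t_j\le t<t_{j+1}}\gamma_t\|\xi_t\|<\infty . \tag{15}$$
This event does not involve $G_0$.

Let $X_j=G_{t_j}$. By Lemma 1 of Appendix B, for large $j$ the iterates of the $j$-th window stay within $A\epsilon_j$ of the solution of $\dot G=-\nabla C/f$ started at $X_j$. This flow strictly decreases $C$ outside the critical set, whereas $C(X_j)$ converges. So all limit points of $(X_j)$ are critical.

*Step 3: a single limit.* Let $g_j=\|\nabla C(X_j)\|$. For large $j$ we have $f=1$ along the solution just considered, and by Gronwall's lemma the norm of the gradient along it is comparable to $g_j$. Therefore
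$$C(X_{j+1})\le C(X_j)-A'g_j^2+A\epsilon_j^2,\qquad \max_{t_j\le t\le t_{j+1}}\|G_t-X_j\|\le A(g_j+\epsilon_j).$$
Let $D_j=\sum_{i\ge j}(g_i^2+\epsilon_i^2)$. Sum the first inequality, and use (15) and the Łojasiewicz inequality. For some $\tau\in(0,1)$, this gives
$$D_j\le A\big(g_j^{1+\tau}+j^{-1-\delta}\big).$$
Some $i\in[j,2j)$ has $g_i^2\le D_j/j$. Since $D_{2j}\le D_i$,
$$D_{2j}\le A\big((D_j/j)^{(1+\tau)/2}+j^{-1-\delta}\big).$$
A bound $D_j=O(j^{-s})$ thus improves to one with exponent $\min\{(1+s)(1+\tau)/2,\ 1+\delta\}$. Starting from $s=0$, finitely many repetitions give some $s>1$. Then
$$\sum_{j\le i<2j}(g_i+\epsilon_i)\le\sqrt{2jD_j}=O(j^{(1-s)/2}),$$
which is summable over $j=1,2,4,\dots$. Hence $G_t$ converges.

*Step 4: proof of (i).* Fix data satisfying (15), and let $\Phi_j$ be the map $G_{t_j}\mapsto G_{t_{j+1}}$. Let $\bar G$ be a critical point with $\bar G\bar G^T\ne V$. By Theorem 1, the symmetric operator $S=\exp(-\nabla^2C(\bar G))$ has an eigenvalue greater than $1$. Split the space into spectral subspaces $E^+$ and $E^-$, with eigenvalues at least $1+3b$ and at most $1$ respectively, where $b>0$.

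Apply Lemma 1 to the recursion (1) together with its linearization. It shows that, near $\bar G$, the maps $\Phi_j$ converge in $C^1$ to the time-one map of the gradient flow. So there is an open ball $\mathcal B$ around $\bar G$ on which $D\Phi_j-S$ has operator norm at most $b/2$ for all large $j$.

Consider two orbits that remain in $\mathcal B$ from such an index $j$ on. Suppose their difference $v=v^++v^-$ satisfies $\|v^-\|\le\|v^+\|$. The next difference $w$ then satisfies
$$\|w^+\|\ge(1+2b)\|v^+\|,\qquad \|w^-\|\le(1+b)\|v^+\| .$$
The condition propagates, and the difference grows geometrically unless $v=0$. The Borel set of points whose orbit stays in $\mathcal B$ from index $j$ on therefore meets each translate of $E^+$ at most once. It has measure zero.

Next, preimages of null sets under one step of (1) are null. Indeed, a step is analytic on the regions $\|G\|<R$ and $\|G\|>R$, and its Jacobian determinant is not identically zero on any component:

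- In the outer region, its differential tends to the identity at infinity.
- In the inner region, for $x\ne0$, it fixes the part of $G$ orthogonal to $x$ and acts on $h=G^Tx$ by $h\mapsto\big(1-\gamma\|x\|^2(\|h\|^2-y)\big)h$. The determinant of this map is a nonzero polynomial. For $x=0$ the step is the identity.

Countably many balls $\mathcal B$ cover the non-optimal critical points. So, for almost every realization of the data, only a null set of initial points leads to such a limit. Fubini's theorem and Step 3 give (i).

*Step 5: proof of (ii).* Let $\mathcal O=\{G_*O:\ O^TO=I\}$. By nondegeneracy, there are $\varrho,b>0$ with the following properties. Within distance $2\varrho$ of $\mathcal O$, all critical points belong to $\mathcal O$ and $L\ge L(G_*)$. At distances between $\varrho$ and $2\varrho$, we have $L\ge L(G_*)+b$.

Stop the process when its distance to $\mathcal O$ is first at least $\varrho$. By Chebyshev's inequality, the probability that any step is longer than $\varrho$ is at most $\pi_0=A\varrho^{-2}\sum\gamma_t^2$. Let $\pi_1$ be the probability of stopping at distance at most $2\varrho$. Optional stopping in (14), with $L\ge0$, gives
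$$b\,\pi_1\le L(G_0)-L(G_*)+A\sum\gamma_t^2+L(G_*)\,\pi_0 .$$
So $\pi_0+\pi_1$ can be made arbitrarily small. If the process never stops, its limit belongs to $\mathcal O$ by Step 3. ∎

## 4 Examples

Call an input distribution *admissible at rank $r$* if $C$ has no spurious second-order critical point for any $n$ and any $V\in S_+(r,n)$. By Theorems 1 and 2, this means exactly $\kappa_r^-<\kappa<\kappa_r^+$. In particular, a distribution is admissible at every rank if and only if
$$2\le\kappa<3+2\sqrt3 .$$

### 4.1 Classical distributions

The triangular, Gaussian, logistic and Laplace laws have kurtosis $2.4$, $3$, $4.2$ and $6$. They are admissible at every rank. For Gaussian inputs, Theorem 3 confirms, under its assumptions, the convergence to $V$ observed in [1]. The centered exponential law has kurtosis $9$ and is admissible at no rank.

The uniform law falls between the first two lower thresholds:
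$$\kappa_1^-=\sqrt3<\tfrac95<2\sqrt2-1=\kappa_2^- .$$
It is therefore admissible for real phase retrieval, which is the case $r=1$, with no incoherence condition on the signal. It is not admissible at any higher rank.

### 4.2 Sparse inputs

Sparse inputs make the update (1) cheaper. Let each component equal $\pm s^{-1/2}$ with probability $s/2$ each, and $0$ otherwise, where $0<s<1$. Then $\kappa=1/s$. Such inputs are admissible at every rank exactly when
$$0.1547\ldots=\frac2{\sqrt3}-1<s\le\frac12 .$$

### 4.3 Finite samples

The same thresholds govern least squares on a large data set. Suppose $\zeta=0$, and let
$$C_m(G)=\frac1{4m}\sum_{t=1}^m(\|G^Tx_t\|^2-y_t)^2 .$$

**Proposition 1.** *If $\kappa_r^-<\kappa<\kappa_r^+$ and $V\in S_+(r,n)$, then a.s. $C_m$ has no spurious second-order critical point for all large $m$. If $\kappa\notin[\kappa_r^-,\kappa_r^+]$ and $V$ is as in Theorem 2, then a.s. $C_m$ has a spurious local minimum for all large $m$.*

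*Proof.* We have $C_m(G)=\frac12q_m(GG^T-V)$ for quadratic forms $q_m$ that converge a.s. to $q$. Critical points of $C_m$ satisfy $q_m(GG^T)\le q_m(V)$, so they are bounded uniformly for large $m$. A limit of second-order critical points of $C_m$ is a second-order critical point of $C$. In the first case, it is thus a factor of $V$.

By (2), $V$ is a nondegenerate minimum of $C$ on $S_+(r,n)$. By the implicit function theorem, for large $m$ the function $C_m$ has exactly one critical point in a fixed neighborhood of $V$ in $S_+(r,n)$. That point is $V$ itself, which proves the first claim. The second follows from the same theorem applied at the spurious minimum. ∎

## 5 Conclusion

The condition $\kappa>1$ makes a low-rank matrix identifiable from quadratic measurements with independent components. It does not ensure that gradient descent identifies it. The absence of spurious second-order critical points is equivalent to $\kappa_r^-<\kappa<\kappa_r^+$, an interval that moves from $(\sqrt3,\,3+2\sqrt3)$ towards $(2,7)$ as the rank grows.

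These thresholds concern the worst matrix $V$, and a particular $V$ may tolerate a wider range. At the two endpoints we have exhibited spurious second-order critical points, but have not decided whether they attract the algorithm. Theorem 3 assumes faster decreasing gains than the Robbins–Monro conditions used in [1]. Finally, Theorem 1 remains valid when the factor has more columns than the rank of $V$, but the exact interval in that situation is left open.

## Appendix A: Links with restricted isometry

Suppose a measurement form satisfies $\ell_1\|M\|^2\le q(M)\le\ell_2\|M\|^2$ for all symmetric $M$ of rank at most $2r$. If $\ell_2/\ell_1<3$, the factored cost has no spurious second-order critical point, and the constant $3$ is optimal over all such forms [10, 11]. See [12] for an extension to regularized problems.

For the form of Section 2, with $n\ge2r$, the ratio $q(M)/\|M\|^2$ takes the following values:

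- $d+r$ at a coordinate projector of rank $2r$;
- $1$ at $e_1e_2^T+e_2e_1^T$;
- $d$ at $e_1e_1^T-e_2e_2^T$.

Hence $\ell_2/\ell_1\ge(d+r)/\min(1,d)\ge r+1$, and the criterion never applies when $r\ge2$.

For $r=1$ it requires $d<2$. Moreover, as $n\to\infty$, projectors of rank two with small diagonal entries have a ratio tending to $2$. A guarantee valid in all dimensions thus also requires $2/d\le3$. This leaves at most $7/3\le\kappa<5$, which covers neither uniform nor Laplace inputs.

## Appendix B: Background

Let $\lambda_1^\downarrow(M)\ge\dots\ge\lambda_n^\downarrow(M)$ be the eigenvalues of a symmetric matrix $M$. The *Hoffman–Wielandt inequality* states that
$$\|M-M'\|^2\ge\sum_i\big(\lambda_i^\downarrow(M)-\lambda_i^\downarrow(M')\big)^2 .$$
*Ky Fan's inequality* states that $\langle\Pi,M\rangle\le\sum_{i\le r}\lambda_i^\downarrow(M)$ for every orthogonal projector $\Pi$ of rank $r$. Both can be found in [18].

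The *Łojasiewicz inequality* [19] is used in the following form. If a real analytic function $C$ equals $C_\infty$ on a compact set, then there are $A>0$ and $\tau\in(0,1)$ such that $|C-C_\infty|\le A\|\nabla C\|^{1+\tau}$ near that set.

The last tool is a standard estimate of the ODE method; see, for example, [20].

**Lemma 1.** *Let $b_0,b_1$ be locally Lipschitz on an open set containing a compact set $\mathcal K$. Consider finitely many steps of*
$$Z_{t+1}=Z_t+\gamma_t\big(b_0(Z_t)+b_1(Z_t)\xi_t\big),\qquad \sum_t\gamma_t(1+\|\xi_t\|)\le A .$$
*Suppose that all the $\gamma_t$, and the norms of all partial sums of $\sum\gamma_t\xi_t$, are at most $\epsilon$. Suppose also that the solution of $\dot Z=b_0(Z)$, $Z(0)=Z_0$, stays in $\mathcal K$ up to time $\sum\gamma_t$. If $\epsilon$ is small enough, then*
$$\Big\|Z_t-Z\Big(\sum_{s<t}\gamma_s\Big)\Big\|\le A'\epsilon\quad\text{for all }t .$$
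*Both $A'$ and the required bound on $\epsilon$ depend only on $A$, $\mathcal K$, $b_0$ and $b_1$.*

*Proof.* Fix a compact neighborhood of $\mathcal K$ in the domain, and argue up to the first exit of the iterates from it. Their total variation is bounded by a constant. Summation by parts then bounds the partial sums of $\sum\gamma_tb_1(Z_t)\xi_t$ by $O(\epsilon)$. The accumulated error of the Euler scheme along the solution is $O(\sum\gamma_t^2)=O(\epsilon)$. The discrete Gronwall inequality gives the stated bound up to and including the exit time. For small $\epsilon$, this bound shows that no exit occurs. ∎
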